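# Robust Learning under Group-Invariant Noise via CSQs

Claude

*Autonomous unpublished manuscript*

## Abstract

Anagnostides, Gouleakis and Marashian (2020) learn linear threshold functions to error $\mathrm{OPT}+\epsilon$ in polynomial time under strong label noise, provided that the marginal and the noise are both spherically symmetric. We ask how much of this symmetry is needed. First, we show that the orthogonal group can be replaced by any known group that acts *irreducibly*. Such a group can have as few as $2d^2$ elements, and the marginal may be unknown and discrete. Second, we show that invariance under changing the signs of coordinates also suffices, although this action is as far from irreducible as possible. Both algorithms are proper, allow flipping probabilities up to $1/2$, and use only correlational statistical queries, so they also give new evolvability results. Finally, we show that full independence of the sign changes matters. Statistical query algorithms need super-polynomial resources under certain groups of sign changes that are $2^{o(\sqrt{\log d})}$-wise independent, and under every group of order $d^{1-\Omega(1)}$.

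## 1 Introduction

When the probability of a wrong label depends on the example, a linear threshold function (LTF) can be the optimal classifier and still be hard to find. Efficient algorithms therefore assume some structure. Usually they ask that the marginal be well spread and that the noise rarely approach $1/2$. We study a different kind of structure, symmetry, in a model with no restriction on the intensity of the noise.

**Definition 1.1 (Noisy Instance).** An instance consists of an LTF $f(x)=\operatorname{sign}\langle w^*,x\rangle$ on $\mathbb R^d$, a marginal $\mathcal D_x$, and a noise function $\eta:\mathbb R^d\to[0,\frac12]$, all unknown. An example is a pair $(x,y)$ with $x\sim\mathcal D_x$, where $y=-f(x)$ with probability $\eta(x)$ and $y=f(x)$ otherwise. We write $\operatorname{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{OPT}=\operatorname{err}(f)$.

**Definition 1.2 (Symmetric Instance).** Let $G$ be a compact subgroup of $O(d)$. An instance is *$G$-symmetric* if the measure
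$$d\nu(x)=(1-2\eta(x))\,d\mathcal D_x(x)$$
is $G$-invariant. This holds, in particular, if $\mathcal D_x$ and $\eta$ are both $G$-invariant.

The target is not assumed to have any symmetry. Anagnostides et al. (2020, Theorem 4.4) treat $G=O(d)$. There the orbits are spheres, so the noise carries no preference among directions and the vector $\mathbb E[yx/\|x\|]$ is parallel to $w^*$. Under a finite group this fails. The adversary may choose an arbitrary marginal and arbitrary noise on a fundamental domain, and is only obliged to copy them along the orbits. This leads to our question:

> Which groups can take the place of $O(d)$?

### 1.1 Related Work

Chen et al. (2020) observed that a correlational statistical query (CSQ) on noisy data is a noiseless CSQ under $\nu$. Anagnostides et al. (2020) extended this observation beyond Massart noise and combined it with the evolutionary algorithm of Kanade et al. (2010) for spherically symmetric distributions. The latter paper also evolves LTFs over product normal distributions. Over arbitrary distributions, even conjunctions are not evolvable (Feldman, 2011).

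For an arbitrary marginal and $\eta(x)\le\eta_0<1/2$, error $\eta_0+\epsilon$ is achievable in polynomial time (Diakonikolas et al., 2019), and efficient statistical query (SQ) algorithms cannot do better (Nasser and Tiegel, 2022). For well-behaved marginals, such as isotropic log-concave ones, error $\mathrm{OPT}+\epsilon$ is achievable in polynomial time under Tsybakov noise with a fixed exponent (Diakonikolas et al., 2021). In the model of Definition 1.1, however, SQ algorithms need $d^{\Omega(\log(1/\epsilon))}$ resources even for a Gaussian marginal (Diakonikolas et al., 2022). Symmetry of the marginal alone is therefore not enough.

Symmetry has been used in other ways in learning theory. Wimmer (2010) learns LTFs agnostically under permutation-invariant distributions on the cube, in time $d^{\operatorname{poly}(1/\epsilon)}$. Nguyen et al. (2026) prove SQ bounds for classes of invariant *targets*. We are not aware of earlier work on noise that is invariant under a general subgroup of $O(d)$.

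### 1.2 Our Contributions

Our running times involve a precision parameter $B$ (Definition 2.2). It is $O(\log d)$ for spherically symmetric instances and $O(\log(2/\gamma))$ for data with margin $\gamma$, so exponentially small margins are allowed. The first result replaces the sphere by any irreducible action.

**Theorem 1.3 (Informal).** *If $G$ acts irreducibly on $\mathbb R^d$, a CSQ algorithm learns every $G$-symmetric instance to error $\mathrm{OPT}+\epsilon$ in time $\operatorname{poly}(d,B,1/\epsilon)$. If $\mathbb R^d$ is a sum of $s$ pairwise non-isomorphic irreducible subspaces, the time is $(dB/\epsilon)^{O(s)}$.*

The formal statement is Theorem 3.5. The case $s=1$ contains the spherical theorem. It also covers the signed permutations and, when $d$ is a power of two, the real Pauli group of order $2d^2$. The case $s=2$ covers exchangeable features with exchangeable noise.

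Anagnostides et al. also study an *extended oracle* that reveals $\eta(x)$, and show that it lets one simulate arbitrary SQs under $\nu$. Our proof shows that irreducible symmetry lets the learner build a substitute for this oracle. A perceptron that compares two points of the same orbit finds a linear function whose correlation with the labels measures the noise on that orbit.

The group $\{\pm1\}^d$ of coordinate sign changes has $s=d$, so Theorem 1.3 gives nothing useful for it. A different argument applies.

**Theorem 1.4 (Informal).** *A CSQ algorithm learns every $\{\pm1\}^d$-symmetric instance to error $\mathrm{OPT}+\epsilon$ in time $\operatorname{poly}(d,B,1/\epsilon)$.*

Here $(|x_1|,\dots,|x_d|)$ may have any joint distribution, and the noise may be any function of this vector (Theorem 4.3). Setting $\eta=0$, both theorems extend the families of distributions over which Kanade et al. evolve LTFs.

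One might expect Theorem 1.4 to depend only on low moments of the signs. One might also expect both theorems to be cases of a single result about actions with no repeated irreducible constituent. Our last result refutes both expectations.

**Theorem 1.5 (Informal).** *Let $d$ be a power of two. For $j\ge1$ there is a group of $(2^{j+1}-1)$-wise independent sign changes under which SQ learning of symmetric instances to error $\mathrm{OPT}+1/d$ needs $d^{\Omega(\sqrt{\log d}/j)}$ resources, provided that $j$ is at most a small constant times $\sqrt{\log d}$. This holds with $B=O(\log d)$ and a known marginal. A super-polynomial bound also holds for every group of order $d^{1-\Omega(1)}$.*

See Theorem 5.3 and Corollary 5.4.

## 2 Preliminaries

We assume $d\ge2$ and $\epsilon\le1/2$. We set $\operatorname{sign}(0)=1$ and write $h_w(x)=\operatorname{sign}\langle w,x\rangle$. Running times count arithmetic operations on real numbers. The learner knows $G$ and can sample from its Haar measure in polynomial time. We write $\mathbb E_g$ for the Haar average.

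Conditioning on $x$ gives the two identities used by Chen et al. (2020) and Anagnostides et al. (2020):
$$\operatorname{err}(h)-\mathrm{OPT}=\nu\{h\ne f\},\qquad \mathbb E[y\,\phi(x)]=\int f\phi\,d\nu. \tag{1}$$
We leave $\nu$ unnormalized, so its mass is at most $1$.

### 2.1 Statistical Queries and Evolvability

An SQ of tolerance $\tau$ returns $\mathbb E[\psi(x,y)]$ to within $\tau$, for a chosen function $\psi$ with values in $[-1,1]$. It is a CSQ if $\psi(x,y)=y\phi(x)$. In view of (1), a *CSQ for $(\mu,f)$* will mean an estimate of $\int f\phi\,d\mu$. By Hoeffding's inequality, $q$ queries can be answered from $O(\tau^{-2}\log(q/\delta))$ fresh examples each, with total failure probability $\delta$.

Some of our queries have the form $\phi(x)=\mathbb E_g\Phi(x,g)$ with $\Phi$ bounded. Their value is the mean over $g$ of the bounded quantity $\int f\,\Phi(\cdot,g)\,d\mu$. Hence $\mathbb E_g$ can be replaced by an average over $O(\tau^{-2}\log(q/\delta))$ sampled group elements, at the cost of halving the tolerance. We leave both simulations implicit.

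**Theorem 2.1 (Feldman, 2008).** *A concept class that is learnable over a class of distributions by a polynomial time, possibly randomized, CSQ algorithm is evolvable over that class.*

### 2.2 Precision

**Definition 2.2.** An instance has *precision* $B\ge1$ if, for all $t\in(0,\frac12]$,
$$\nu\{x:|\langle w^*,x\rangle|\le t^B\|w^*\|\|x\|\}\le t.$$

A uniformly random unit vector satisfies $\Pr[|x_1|\le a]\le a\sqrt d$, so spherically symmetric instances have precision $1+\log_2d$. An instance with normalized margin $\gamma$ has precision $1+\log_2(1/\gamma)$. Thus strictly separated examples with $b$-bit integer coordinates admit a target of precision $\operatorname{poly}(d,b)$.

Finite precision implies $\nu\{\langle w^*,x\rangle=0\}=0$. Our algorithms replace $x$ by $x/\|x\|$, which preserves symmetry and precision. In their analysis we take $\|w^*\|=\|x\|=1$.

### 2.3 Useful Tools

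Noiseless LTFs are SQ learnable (Blum et al., 1998; Dunagan and Vempala, 2008). We need a version in which the tolerance does not depend on the margin. It is proved in Appendix A.

**Lemma 2.3.** *Let $u^*\in\mathbb R^n$ be a unit vector, let $\gamma\in(0,1]$, and let $\pi$ be a measure of mass at most $1$ supported on $\{z:\|z\|\le1,\ \langle u^*,z\rangle\ge\gamma\}$. A deterministic algorithm, running in time $\operatorname{poly}(n,\log(2/\gamma))$, returns $w$ with $\pi\{\langle w,z\rangle\le0\}\le\epsilon$. It accesses $\pi$ only through estimates of integrals $\int\psi\,d\pi$, with $|\psi|\le1$, that are accurate to within $\epsilon/(100n^3)$.*

We always take $\pi$ to be the image of a measure under $x\mapsto f(x)x$. Note that $h_w(x)\neq f(x)$ implies $\langle w,f(x)x\rangle\le0$.

## 3 Irreducibility Implies Noise Tolerance

We first treat measures whose orbits are all nearly isotropic. Let $G$ act orthogonally on $\mathbb R^n$. Write
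$$\overline F(z)=\mathbb E_gF(gz),\qquad \Sigma_z=\mathbb E_g[(gz)(gz)^\top].$$
If $\mu$ is an invariant measure, $F$ is bounded, and $I$ is a bounded invariant function, then
$$\int FI\,d\mu=\int\overline F I\,d\mu. \tag{2}$$

**Definition 3.1.** An invariant measure $\mu$ of mass at most $1$ is *balanced* if, for $\mu$-almost every $z$, all eigenvalues of $n\Sigma_z$ lie in $[1-\frac1{2\sqrt n},1]$.

Taking traces shows that $\|z\|\le1$ almost everywhere. Fix a balanced $\mu$ and a target $f=h_{u^*}$ with $\|u^*\|=1$. For a unit vector $w$, define
$$\ell(w)=\int|\langle w,z\rangle|\,\mathbf 1\{h_w(z)\ne f(z)\}\,d\mu(z),$$
$$\Gamma(w)=\int f(z)\,\mathbb E_g\Big[\,|\langle w,gz\rangle|\,z-\langle w,z\rangle\,h_w(gz)\,gz\,\Big]\,d\mu(z).$$
The perceptron loss $\ell(w)$ is not directly available to us. However, each coordinate of $\Gamma(w)$ is a correlation with a function bounded by $2$, and $\Gamma(w)$ points towards the target whenever the loss is large.

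**Lemma 3.2.** *We have $\|\Gamma(w)\|\le2$ and $\langle\Gamma(w),w\rangle=0$. If $\langle w,u^*\rangle\ge1/\sqrt n$, then $\langle\Gamma(w),u^*\rangle\ge\ell(w)/n^{3/2}$.*

*Proof.* The first two claims hold for the integrand pointwise. For the third, put $U(z)=\langle w,z\rangle$ and $V(z)=\langle u^*,z\rangle$. Define the invariant functions
$$U_+=\overline{|U|\,\mathbf 1\{h_w=f\}},\qquad U_-=\overline{|U|\,\mathbf 1\{h_w\ne f\}},$$
and define $V_\pm$ in the same way from $|V|$. Then $\overline{fU}=U_+-U_-$ and $\overline{h_wV}=V_+-V_-$. By (2),
$$
\begin{aligned}
\langle\Gamma(w),u^*\rangle&=\int\big[(U_++U_-)(V_++V_-)-(U_+-U_-)(V_+-V_-)\big]\,d\mu\\
&=2\int(U_+V_-+U_-V_+)\,d\mu.
\end{aligned}
$$
We have $|U|\le1$, and $UV\le0$ wherever $h_w\ne f$. Therefore
$$V_+\ge\overline{UV}=w^\top\Sigma_zu^*\ge\frac1n\Big(\langle w,u^*\rangle-\frac1{2\sqrt n}\Big)\ge\frac1{2n^{3/2}}.$$
The claim follows because $U_+V_-\ge0$ and $\int U_-\,d\mu=\ell(w)$. ∎

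Small loss does not imply small error, since much of $\mu$ may lie extremely close to the hyperplane. It does give us access to *general* SQs. Let $\omega_w(z)=\mathbb E_g|\langle w,gz\rangle|$, so that
$$\frac1{2n}\le w^\top\Sigma_zw\le\omega_w(z)\le1. \tag{3}$$
Like Anagnostides et al. (2020), we split a query into a target-independent part and a correlational part (Bshouty and Feldman, 2002).

**Lemma 3.3.** *Given $\psi$ with $|\psi|\le1$, let $\psi_0(z)=\frac{\psi(z)+\psi(-z)}2$ and $\psi_1(z)=\frac{\psi(z)-\psi(-z)}2$. Set*
$$\phi_{w,\psi}(z)=\langle w,z\rangle\,\overline{\psi_0}(z)+\omega_w(z)\,\psi_1(z).$$
*Then $|\phi_{w,\psi}|\le2$, and*
$$\Big|\int f\phi_{w,\psi}\,d\mu-\int\psi(f(z)z)\,\omega_w(z)\,d\mu(z)\Big|\le2\ell(w).$$

*Proof.* We have $\psi(f(z)z)=\psi_0(z)+f(z)\psi_1(z)$, so the terms containing $\psi_1$ cancel. By (2), the remaining terms are $\int(U_+-U_-)\overline{\psi_0}\,d\mu$ and $\int(U_++U_-)\overline{\psi_0}\,d\mu$. They differ by at most $2\int U_-\,d\mu$. ∎

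The algorithm combines the two lemmas. As in the modified perceptron of Blum et al. (1998), progress is measured by the correlation of a normalized iterate with the target.

---

**Algorithm 1: LearningViaOrbits**

**Input:** CSQs for $(\mu,f)$ of tolerance $\tau=\epsilon/(10^4n^6)$, and parameters $\epsilon,\gamma$.

Set $\lambda=\epsilon/(2000n^4)$ and $a=\lambda/n^{3/2}$. From each starting vector $w\in\{\pm e_1,\dots,\pm e_n\}$, repeat the following $\lceil72/a^2\rceil+1$ times.

1. Run the algorithm of Lemma 2.3 with accuracy $\epsilon/(4n)$ and margin $\gamma$. Answer each query $\psi$ by an estimate of $\int f\phi_{w,\psi}\,d\mu$. If the run finishes within its time bound, keep the resulting LTF as a candidate.
2. Estimate $\Gamma(w)$ coordinatewise, and project the estimate onto $w^\perp$ to obtain $\widehat\Gamma$.
3. Replace $w$ by the unit vector in the direction of $w+\frac a{18}\widehat\Gamma$.

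**Return** the candidate $h$ with the largest estimate of $\int fh\,d\mu$, or an arbitrary LTF if there is no candidate.

---

**Lemma 3.4.** *Suppose that $\mu$ is balanced and $\mu\{|\langle u^*,z\rangle|<\gamma\}\le\tau$. Then Algorithm 1 runs in time $\operatorname{poly}(n,1/\epsilon,\log(2/\gamma))$ and returns $h$ with $\mu\{h\ne f\}\le\epsilon$.*

*Proof.* One of the starting vectors has correlation at least $1/\sqrt n$ with $u^*$. Consider its run. In every iteration, $\|\widehat\Gamma-\Gamma(w)\|\le2\tau\sqrt n\le a/2$, and so $\|\widehat\Gamma\|\le3$.

Suppose that $\rho=\langle w,u^*\rangle\ge1/\sqrt n$ and $\ell(w)>\lambda$. By Lemma 3.2, the vector $\tilde w=w+\frac a{18}\widehat\Gamma$ satisfies
$$\langle\tilde w,u^*\rangle\ge\rho+\frac{a^2}{36},\qquad1\le\|\tilde w\|\le1+\frac{a^2}{72}.$$
The new correlation $\rho'$ is at most $1$, so
$$\rho'\ge\rho'\|\tilde w\|-(\|\tilde w\|-1)\ge\rho+\frac{a^2}{72}.$$
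This cannot happen in every iteration. Hence some iterate has $\ell(w)\le\lambda$.

For that iterate, restrict $\omega_w\,d\mu$ to $\{|\langle u^*,z\rangle|\ge\gamma\}$, and let $\pi$ be its image under $z\mapsto f(z)z$. By Lemma 3.3, Step 1 answers queries to $\pi$ to within
$$2\lambda+3\tau\le5\lambda=\frac{\epsilon/(4n)}{100n^3}.$$
By Lemma 2.3 and (3), the resulting candidate errs on $\mu$-mass at most $2n\cdot\epsilon/(4n)+\tau$. Since $\int fh\,d\mu=\mu(\mathbb R^n)-2\mu\{h\ne f\}$, the final selection adds at most $\tau$ to the error. ∎

For an irreducible action, every invariant measure on the unit sphere of mass at most $1$ is balanced. With several constituents, we cut the sphere into invariant cells that become balanced after rescaling.

**Theorem 3.5.** *Let $\mathbb R^d=V_1\oplus\dots\oplus V_s$ be a known orthogonal decomposition into pairwise non-isomorphic irreducible real representations of $G$. There is a CSQ algorithm that, on every $G$-symmetric instance of precision $B$, returns an LTF $h$ with $\operatorname{err}(h)\le\mathrm{OPT}+\epsilon$. Its running time, number of queries and inverse tolerance are $(dB/\epsilon)^{O(s)}$.*

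*Proof.* Let $x_i$ be the component of $x$ in $V_i$, and let $d_i=\dim V_i$. The matrix $\Sigma_x$ commutes with $G$. Its off-diagonal blocks vanish by Schur's lemma. Its diagonal blocks are symmetric and have invariant eigenspaces, so they are scalar. Taking traces gives
$$\Sigma_x=\bigoplus_i\frac{\|x_i\|^2}{d_i}\,I_{V_i}. \tag{4}$$

*Parameters.* For a constant $C\ge2$, set
$$\epsilon'=\frac{\epsilon}{1200d^3},\qquad t=\Big(\frac{\epsilon}{dB}\Big)^{Cs},\qquad\gamma=t^B,\qquad\theta=\frac1{4\sqrt d}.$$
Let $K$ be the least integer with $(1+\theta)^{-K}\le\gamma/(2\sqrt d)$, and let $N=(K+1)^s$. Then $K+1\le C(dB/\epsilon)^{O(1)}$, so $N\le(dB/\epsilon)^{O(s\log C)}$. We can therefore fix an absolute constant $C$ such that
$$3t\le\frac{\epsilon'/N}{10^4d^6}. \tag{5}$$
All queries will have tolerance $t$. The set $E=\{x:|\langle w^*,x\rangle|\le\gamma\}$ has $\nu(E)\le t$.

*Cells.* Partition $[0,1]$ into $[0,(1+\theta)^{-K}]$ and the $K$ intervals $((1+\theta)^{-l-1},(1+\theta)^{-l}]$ for $0\le l<K$. Classifying $x$ by the intervals containing $\|x_1\|,\dots,\|x_s\|$ gives at most $N$ invariant cells.

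Fix a cell. Let $J$ be the set of indices $i$ for which $\|x_i\|$ is not in the lowest interval, and let $r_i$ be the right endpoint of the corresponding interval. Since $\|x\|=1$, we may assume that $J$ is nonempty. Put $n=\sum_{i\in J}d_i$ and
$$Tx=\sum_{i\in J}\sqrt{\frac{d_i}n}\,\frac{x_i}{r_i},\qquad\tilde u=\sum_{i\in J}\sqrt{\frac n{d_i}}\,r_iw_i^*.$$
The map $T$ commutes with $G$. Let $\mu$ be the image under $T$ of the restriction of $\nu$ to the cell. It is balanced by (4), because $(1+\theta)^{-2}\ge1-\frac1{2\sqrt d}\ge1-\frac1{2\sqrt n}$. Moreover, $\|\tilde u\|\le\sqrt d$, and throughout the cell
$$|\langle w^*,x\rangle-\langle\tilde u,Tx\rangle|\le\gamma/2.$$

If $\tilde u=0$, the cell is contained in $E$ and our prediction there does not matter. Otherwise let $u^*=\tilde u/\|\tilde u\|$. For $x$ in the cell and outside $E$, we have $f(x)=h_{u^*}(Tx)$ and $|\langle u^*,Tx\rangle|\ge\gamma/(2\sqrt d)$. Querying $\mathbf 1_{\rm cell}(x)\phi(Tx)$ therefore answers the CSQ $\phi$ for $(\mu,h_{u^*})$ to within $3t$.

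By (5), Lemma 3.4 applies with accuracy $\epsilon'/N$ and margin $\gamma/(2\sqrt d)$. Running Algorithm 1 on every cell gives a piecewise hypothesis $H$ with $\nu\{H\ne f\}\le\epsilon'+t$.

*A proper hypothesis.* Let $\pi$ be the image under $x\mapsto f(x)x$ of the restriction of $\nu$ to the complement of $E$. The CSQ $\phi(x)=H(x)\psi(H(x)x)$ estimates $\int\psi\,d\pi$ to within
$$2(\epsilon'+t)+2t\le6\epsilon'=\frac{\epsilon/2}{100d^3}.$$
Lemma 2.3 returns an LTF $h$ with $\nu\{h\ne f\}\le\epsilon/2+t\le\epsilon$. The theorem follows from (1). ∎

## 4 Robust Learning with Independent Sign Changes

In this section $G=\{\pm1\}^d$. Let $x^{\oplus i}$ denote $x$ with its $i$th coordinate negated. Call $x$ *pivotal* for $i$ if it lies in
$$P_i=\{x:f(x)\ne f(x^{\oplus i})\}.$$
We show that accuracy on pivotal points implies accuracy everywhere, and that CSQs give noiseless access to these points.

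A Boolean function is *unate* if, in each coordinate, it is nondecreasing or nonincreasing. Every LTF on the cube is unate. The next inequality is related to the conductance bound of Ding and Mossel (2014) for monotone sets. Its proof adapts the martingale proof of Harris's inequality.

**Lemma 4.1.** *Let $F,H:\{\pm1\}^d\to\{\pm1\}$ be unate, let $\sigma$ be uniform on the cube, and suppose that $\mathbb EF=0$. Put $p_i=\Pr[F(\sigma)\ne F(\sigma^{\oplus i})\text{ and }H(\sigma)\ne F(\sigma)]$. Then $\Pr[H\ne F]\le2\sum_ip_i$.*

*Proof.* After negating some coordinates, we may assume that $F$ is nondecreasing. For a function $R$ on the cube, let
$$\partial_iR=\tfrac12\big(R|_{\sigma_i=1}-R|_{\sigma_i=-1}\big),\qquad R_i=\mathbb E[\partial_iR\mid\sigma_1,\dots,\sigma_{i-1}].$$
Then $R-\mathbb ER=\sum_i\sigma_iR_i$ is the martingale decomposition of $R$. Take $R=(H-F)/2$. Since $\mathbb EF=0$,
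$$-\Pr[H\ne F]=\mathbb E[RF]=\sum_i\mathbb E[R_iF_i]=\sum_i\mathbb E[F_i\,\partial_iR].$$
Here $\partial_iF\in\{0,1\}$, so $0\le F_i\le1$. It suffices to show that the $i$th term is at least $-2p_i$.

Suppose that $H$ is nondecreasing in coordinate $i$. Then $\partial_iR$ is negative only on edges along which $F$ changes and $H$ does not. On such an edge it equals $-1/2$, and $H\ne F$ at one of the two endpoints. The term is therefore at least $-p_i$.

Suppose instead that $H$ is nonincreasing in coordinate $i$. Then every edge in direction $i$ along which $F$ changes has an endpoint where $H\ne F$. Hence $\mathbb EF_i=\mathbb E\,\partial_iF\le2p_i$. Since $|\partial_iR|\le1$, the term is at least $-2p_i$. ∎

**Lemma 4.2.** *On a $\{\pm1\}^d$-symmetric instance, for every $i$ and every $\psi$ with $|\psi|\le1$, two CSQs of tolerance $\tau$ estimate $\int_{P_i}\psi(f(x)x)\,d\nu$ to within $3\tau$.*

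*Proof.* Let $\kappa=\operatorname{sign}(w_i^*)$. Let $\chi(x)=\operatorname{sign}(x_i)$ if $x_i\ne0$, and $\chi(x)=0$ otherwise. On $P_i$ we have $f=\kappa\chi$. Outside $P_i$, the function $f\chi$ is odd under $x\mapsto x^{\oplus i}$. Thus every bounded $\varphi$ that is invariant under this map satisfies
$$\int f\chi\varphi\,d\nu=\kappa\int_{P_i}\varphi\,d\nu. \tag{6}$$

First query (6) with $\varphi=1$, and let $\hat\kappa$ be the sign of the answer. Next let $\varphi(x)$ be the average of $\psi(\hat\kappa\chi(x')x')$ over $x'\in\{x,x^{\oplus i}\}$. Query (6) with this $\varphi$ and multiply the answer by $\hat\kappa$.

If $\hat\kappa=\kappa$, the result is within $\tau$ of the desired integral. Otherwise $\nu(P_i)\le\tau$. In that case the result has absolute value at most $2\tau$, and the desired integral has absolute value at most $\tau$. ∎

**Theorem 4.3.** *There is a deterministic CSQ algorithm that, on every $\{\pm1\}^d$-symmetric instance of precision $B$, returns an LTF $h$ with $\operatorname{err}(h)\le\mathrm{OPT}+\epsilon$. It runs in time $\operatorname{poly}(d,B,\log(1/\epsilon))$ and uses tolerance $\tau=\epsilon/(1600d^4)$.*

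*Proof.* Let $\gamma=\tau^B$ and $E=\{x:|\langle w^*,x\rangle|\le\gamma\}$, so that $\nu(E)\le\tau$. Let $\pi$ be the image of $\frac1d\sum_i\nu|_{P_i\setminus E}$ under $x\mapsto f(x)x$. Lemma 4.2 answers queries to $\pi$ to within $4\tau$. This is the tolerance that Lemma 2.3 requires for accuracy $\epsilon/(4d)$. We obtain an LTF $h$ with
$$\frac1d\sum_i\nu\big(P_i\cap\{h\ne f\}\big)\le\frac\epsilon{4d}+\tau.$$

For $\nu$-almost every $x$, no point in the finite orbit of $x$ lies on the target hyperplane. For such $x$, the function $F(\sigma)=f(\sigma_1x_1,\dots,\sigma_dx_d)$ is odd and unate. Apply Lemma 4.1 to $F$ and $H(\sigma)=h(\sigma_1x_1,\dots,\sigma_dx_d)$, and integrate over $x$. By the invariance of $\nu$,
$$\nu\{h\ne f\}\le2\sum_i\nu\big(P_i\cap\{h\ne f\}\big)\le\frac\epsilon2+2d\tau\le\epsilon.\qquad∎$$

**Remark (Thresholds).** Both algorithms extend to LTFs with a nonzero threshold. For Theorem 4.3, replace $(x,y)$ by $(\sigma\cdot(x,1),\sigma y)$, where $\sigma$ is a uniform sign. This gives a homogeneous $\{\pm1\}^{d+1}$-symmetric instance. For Theorem 3.5, append a constant coordinate. If $G$ fixes no nonzero vector, the theorem applies with $s+1$ constituents. In both cases precision is measured on the new instance.

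**Remark (Evolvability).** Let $G=\{\pm1\}^d$, or let $G$ be as in Theorem 3.5 with $s$ bounded. Taking $\eta=0$ and applying Theorem 2.1 shows that a class of LTFs is evolvable over a class of $G$-invariant distributions whenever all the resulting instances have precision $\operatorname{poly}(d)$.

## 5 Limited Independence Does Not Suffice

Let $d=2^L$, and index the coordinates by $u\in\mathbb F_2^L$. For $j\ge1$, define
$$G_j=\big\{\operatorname{diag}\big((-1)^{p(u)}\big)_u:\ p\text{ is a polynomial over }\mathbb F_2\text{ of degree at most }j\big\}.$$
The Reed–Muller code of order $j<L$ has dual distance $2^{j+1}$. The signs of a random element of $G_j$ are therefore $(2^{j+1}-1)$-wise independent. In particular, the coordinate axes are pairwise non-isomorphic representations, just as they are for $\{\pm1\}^d$.

The group $G_1$ has order $2d$. Adjoining the coordinate shifts $u\mapsto u+b$ gives the real Pauli group. Only scalar matrices commute with that larger group, so it is irreducible and Theorem 3.5 applies to it.

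In our hard instances, the target agrees with one known LTF on some whole orbits and with its negation on others. The noise hides which orbits are which. As in Feldman (2011), the signal will be a constant plus high-order Fourier terms. Fix an integer $k\ge1$ and put $c=2k(j+1)$.

The first lemma keeps whole orbits away from a hyperplane. It is an instance of the divisibility phenomenon of Ax (1964) and McEliece (1972).

**Lemma 5.1.** *Split $c$ variables into $2k$ blocks of size $j+1$, and let $Q$ be the sum over the blocks of the product of the variables in the block. For every polynomial $p$ of degree at most $j$, the sum $\sum_{v\in\mathbb F_2^c}(-1)^{Q(v)+p(v)}$ is an odd multiple of $2^{2k}$.*

*Proof.* Write $Q+p$ in multilinear form. We may discard its constant term, which only affects the sign. Then $(-1)^{Q+p}=\prod_m(1-2m)$, where $m$ ranges over the monomials, viewed as $\{0,1\}$-valued functions. The sum therefore equals
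$$\sum_{\mathcal T}(-2)^{|\mathcal T|}\,2^{\,c-\operatorname{var}(\mathcal T)},$$
where $\mathcal T$ ranges over sets of monomials and $\operatorname{var}(\mathcal T)\le(j+1)|\mathcal T|$ counts the variables they contain.

If $|\mathcal T|>2k$, the exponent of $2$ exceeds $2k$. If $|\mathcal T|<2k$, the exponent is at least $|\mathcal T|+(j+1)(2k-|\mathcal T|)>2k$. If $|\mathcal T|=2k$, it exceeds $2k$ unless $\mathcal T$ covers all the variables. That happens only for the set of monomials of $Q$, which contributes $2^{2k}$. ∎

The second lemma supplies the noise. It uses the rank-metric codes of Delsarte (1978) and Gabidulin (1985). For a function on binary matrices, we write $\widehat\Psi(T)=\mathbb E_M[\Psi(M)(-1)^{\langle T,M\rangle}]$.

**Lemma 5.2.** *There is a function $\Psi:\mathbb F_2^{c\times c}\to\{-1,0,1\}$ with the following properties.*

1. *$\Psi(M)=-1$ if and only if $M=0$.*
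2. *If $\Psi(M)=1$, then $|\ker M|\le2^{2k-1}$.*
3. *$\widehat\Psi(0)\ge0$, and $\widehat\Psi(T)=0$ whenever $1\le\operatorname{rank}T\le k$.*

*Proof.* Identify $\mathbb F_2^c$ with the field of order $2^c$. Let $\mathcal C$ be the space of $\mathbb F_2$-linear maps $v\mapsto\sum_{i=0}^{2k-1}a_iv^{2^i}$, with coefficients $a_i$ in this field. Let $\mathcal C'$ be the subspace that uses only the indices $i<k$, and let $\mathcal C''$ be the subspace that uses only $i\ge k$. A nonzero polynomial of this form has at most $2^{2k-1}<2^c$ roots. In particular, distinct coefficient vectors give distinct maps, and $\mathcal C'\cap\mathcal C''=\{0\}$. Set
$$\Psi=\mathbf 1_{\mathcal C}-\mathbf 1_{\mathcal C'}-\mathbf 1_{\mathcal C''}.$$
Properties 1 and 2 follow, as does $\widehat\Psi(0)\ge0$.

A nonzero member of $\mathcal C'$ has a kernel of dimension less than $k$. The same holds for $\mathcal C''$, whose members are those of $\mathcal C'$ composed with the bijection $v\mapsto v^{2^k}$. Thus, for independent $v_1,\dots,v_k$, the map $M\mapsto(Mv_1,\dots,Mv_k)$ is injective on each of these two spaces. Each space has $2^{ck}$ elements, so the map is also onto.

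If $T$ has rank $r\in[1,k]$, then $\langle T,M\rangle=\sum_{l\le r}\langle b_l,Mv_l\rangle$ for some independent $v_l$ and nonzero $b_l$. This linear form is consequently nonzero on each of $\mathcal C'$, $\mathcal C''$ and $\mathcal C$. The Fourier coefficients of all three indicators therefore vanish at $T$. ∎

**Theorem 5.3.** *Let $j,k\ge1$, $c=2k(j+1)$, $L\ge4c^2/k$ and $d=2^L$. There is a family of instances of precision $O(\log d)$, with a common $G_j$-invariant marginal and $G_j$-invariant noise functions, for which the following holds. Every SQ algorithm that makes at most $d^{k/4}$ queries of tolerance $\tau=d^{-k/4}$ has excess error at least $2^{-c^2-1}$ with probability at least $0.99$, for some instance in the family and some valid oracle.*

*Proof.* The hypothesis on $L$ gives $L\ge16c\ge64$ and $\tau\le2^{-c^2}$.

*The instances.* Choose $A\in\mathbb F_2^{L\times c}$ and a polynomial $p$ of degree at most $j$ on $\mathbb F_2^L$, uniformly and independently. Set
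$$x=\sum_{v\in\mathbb F_2^c}(-1)^{Q(v)+p(Av)}\,e_{Av},\qquad\xi=\sum_ux_u.$$
By Lemma 5.1, $|\xi|\ge2^{2k}$.

The instances are indexed by the matrices $S\in\mathbb F_2^{c\times L}$ of rank $c$. The target $f_S$ has weights $w_S(u)=1-\sqrt2\cdot\mathbf 1\{Su=0\}$, so that
$$\langle w_S,x\rangle=\xi-\sqrt2\,\zeta,\qquad\text{where }\ \zeta=\sum_{v\in\ker SA}(-1)^{Q(v)+p(Av)}.$$
Draw the label so that $\mathbb E[y\mid A,p]=\Psi(SA)\operatorname{sign}\xi$.

If $\Psi(SA)=-1$, then $\zeta=\xi$, and so $f_S(x)=-\operatorname{sign}\xi$. If $\Psi(SA)=1$, then $\sqrt2|\zeta|<2^{2k}\le|\xi|$, and so $f_S(x)=\operatorname{sign}\xi$. Hence we have a valid instance, with
$$1-2\eta(x)=\mathbb E\big[\,|\Psi(SA)|\ \big|\ x\,\big].$$
An element of $G_j$ acts by adding a fixed polynomial to $p$ and leaving $A$ unchanged. Thus the marginal and the noise are both invariant.

The integers $\xi\ne0$ and $\zeta$ have absolute value at most $2^c$. Therefore
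$$|\xi-\sqrt2\zeta|=\frac{|\xi^2-2\zeta^2|}{|\xi+\sqrt2\zeta|}\ge2^{-c-2}.$$
Since $\|x\|\le2^c$ and $\|w_S\|\le\sqrt d$, the normalized margin is at least $d^{-3}$. This proves the precision bound.

*One query.* We use the second-moment argument of Blum et al. (1994). Define a reference distribution with the same marginal and with $\mathbb E[y\mid A,p]=\widehat\Psi(0)\operatorname{sign}\xi$. Write a query as $\psi_0(x)+y\phi(x)$ with $|\phi|\le1$, and put $F(A)=\mathbb E_p[\phi(x)\operatorname{sign}\xi]$. Its values under instance $S$ and under the reference distribution differ by
$$\Delta_S=\mathbb E_A\Big[F(A)\big(\Psi(SA)-\widehat\Psi(0)\big)\Big]=\sum_{\operatorname{rank}T>k}\widehat\Psi(T)\,\widehat F(S^\top T).$$
The map $T\mapsto S^\top T$ is injective and preserves rank. By Cauchy–Schwarz and Parseval,
$$\Delta_S^2\le\sum_{\operatorname{rank}Y>k}\widehat F(Y)^2\,\mathbf 1\{\operatorname{im}Y\subseteq\operatorname{im}S^\top\}.$$
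For uniform $S$, the space $\operatorname{im}S^\top$ is a uniform $c$-dimensional subspace. It contains a fixed $k$-dimensional subspace with probability
$$\prod_{i<k}\frac{2^c-2^i}{2^L-2^i}\le2^{-(L-c)k}\le d^{-15k/16}.$$
Thus $\mathbb E_S\Delta_S^2\le d^{-15k/16}$, and $\Pr_S[|\Delta_S|>\tau]\le d^{-7k/16}$.

*The algorithm.* Fix the algorithm's random bits, and answer each query by its reference value. The queries and the output $h$ are then independent of $S$. Treat $yh(x)$ as one more query. With probability at least $1-2d^{k/4}d^{-7k/16}\ge0.99$ over $S$, all the answers are valid and
$$\mathbb E[yh(x)]\le\widehat\Psi(0)+\tau.$$
This bound holds even if $h$ takes values in $[-1,1]$. On the other hand, $SA$ is uniform, so
$$\mathbb E[yf_S(x)]=\mathbb E|\Psi|=\widehat\Psi(0)+2^{1-c^2}.$$
The excess error is half the difference of the two correlations, which is at least $2^{-c^2-1}$. To finish, use the oracle that returns the reference value whenever it is valid, average over the random bits, and fix $S$. ∎

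For $\epsilon\in[1/d,1/4]$, take $k=\big\lfloor\sqrt{\log_2(1/\epsilon)-2}\,/(2j+2)\big\rfloor$. If $k\ge4$, the condition on $L$ holds and $\epsilon<2^{-c^2-1}$. This gives a lower bound of $d^{\Omega(\sqrt{\log(1/\epsilon)}/j)}$. The magnitude $1/\mathbb E[1-2\eta(x)]$ of the noise, as defined by Anagnostides et al. (2020), is then at most $2^{c^2}\le d$.

**Corollary 5.4.** *Fix $\alpha>0$. Suppose that some irreducible representation of $G$ occurs in $\mathbb R^d$ at least $d^\alpha$ times, as is the case whenever $|G|\le d^{1-\alpha}$. Then SQ learning of $G$-symmetric instances of precision $O(\log d)$ to error $\mathrm{OPT}+1/d$ requires $d^{\Omega_\alpha(\sqrt{\log d})}$ queries or inverse tolerance.*

*Proof.* Every irreducible real representation of a finite group occurs in its regular representation. The distinct ones therefore have total dimension at most $|G|$, so one of them occurs in $\mathbb R^d$ at least $d/|G|$ times.

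Now choose an invariant subspace $V\otimes\mathbb R^m$, with $G$ acting on the first factor and with $m\ge d^\alpha/2$ a power of two. Fix a unit vector $v\in V$. A random unit vector $u\in V$ has $\mathbb E_u\mathbb E_g|\langle u,gv\rangle|^{-1/2}=O(d^{1/4})$. By Markov's inequality, we can fix $u$ so that, for all $a>0$,
$$\Pr_g\big[|\langle u,gv\rangle|\le a\big]=O(d^{1/4}\sqrt a).$$

Take the instances of Theorem 5.3 in dimension $m$, with $j=1$ and with $k$ chosen as above for $\epsilon=1/m$. Using a fresh Haar-random $g$, transform each example by
$$(x,y)\mapsto\big(gv\otimes x,\ y\operatorname{sign}\langle u,gv\rangle\big).$$
The result is a $G$-symmetric instance with target $u\otimes w_S$, the same value of $\mathrm{OPT}$, and precision $O(\log d)$.

Averaging over $g$ turns a query to the new instance into a query to the old one. A hypothesis $h$ for the new instance gives the function $x\mapsto\mathbb E_g[h(gv\otimes x)\operatorname{sign}\langle u,gv\rangle]$. This function takes values in $[-1,1]$ and has the same correlation with the labels. The proof of Theorem 5.3 now gives a lower bound of $m^{\Omega(\sqrt{\log m})}$. ∎

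## 6 Concluding Remarks

Much less than spherical symmetry makes LTFs tolerant to strong noise. Any irreducible group suffices, and so does the full group of sign changes. In both cases, comparing labels within an orbit turns correlational queries into general noiseless ones. Sign changes with limited independence can fail, even when they have the same invariant subspaces as the full group.

These results do not classify all groups. Cyclic shifts of prime length and products of many irreducible groups remain open, as does the case of an unknown group. For $d$ a power of two, the least order of a group that permits efficient SQ learning lies between $d^{1-o(1)}$ and $2d^2$. We do not know the correct exponent.

## A Learning in the Noiseless Instance

We prove Lemma 2.3 by the shallow-cut ellipsoid method (Grötschel et al., 1988). Let $\mathcal K$ be the ball of radius $\gamma$ about $u^*$. Every $u\in\mathcal K$ satisfies $\langle u,z\rangle\ge0$ on the support of $\pi$. We maintain an ellipsoid
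$$\{w+Mv:\|v\|\le1\}\supseteq\mathcal K,$$
starting with $w=0$ and $M=2I$. Put $\tau=\epsilon/(100n^3)$ and $\beta=1/(4n)$.

**Finding a cut.** Query $\pi\{\langle w,z\rangle\le0\}$. If the answer is at most $3\epsilon/4$, return $w$. Otherwise this set has mass at least $\epsilon/2$. For $z\neq0$, define
$$\hat z=\frac{M^\top z}{\|M^\top z\|},\qquad\Lambda_z(v)=\frac{\langle w+Mv,z\rangle}{\|M^\top z\|}=\Lambda_z(0)+\langle\hat z,v\rangle.$$
If $\Lambda_z(0)\le0$, then one of the $2n$ points $v=\pm\beta e_i$ has $\Lambda_z(v)\le-\beta/\sqrt n$. So one of the sets $W_v=\{z:\Lambda_z(v)\le-\beta/\sqrt n\}$ has mass at least $\epsilon/(4n)$. Querying all of them finds a $v$ with $\pi(W_v)\ge\epsilon/(8n)$.

Let $b=\int_{W_v}\hat z\,d\pi$, and let $\hat b$ be its coordinatewise estimate. If $w+Mv'\in\mathcal K$, then $\Lambda_z(v')\ge0$ on the support of $\pi$, and $\|v'-v\|\le2$. Hence
$$\langle\hat b,v'-v\rangle\ge\int_{W_v}\big(\Lambda_z(v')-\Lambda_z(v)\big)\,d\pi-2\tau\sqrt n\ge\frac{\epsilon}{32n^{5/2}}-\frac{\epsilon}{50n^{5/2}}>0.$$
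Rotate the local coordinates so that $\hat b$ points along $e_1$. In these coordinates, $\mathcal K$ lies in the cap $\{\|v'\|\le1,\ v_1'\ge-\beta\}$.

**Shrinking the ellipsoid.** Every point of the cap satisfies
$$\|v'\|^2+\tfrac1n(v_1'-1)(v_1'+\beta)\le1.$$
After completing the square, this inequality reads
$$\big(1+\tfrac1n\big)(v_1'-v_0)^2+\sum_{i\ge2}(v_i')^2\le R$$
for some $v_0$ and some $R\le1+\frac1{2n^2}$. We take this as the next ellipsoid. The square of the ratio of the new volume to the old one is at most
$$\frac{(1+\frac1{2n^2})^n}{1+\frac1n}\le\exp\Big(\frac{1/2-\ln2}n\Big)\le e^{-1/(6n)}.$$
The ellipsoid always contains $\mathcal K$, so the algorithm stops within $O(n^2\log(2/\gamma))$ iterations. When it stops, $\pi\{\langle w,z\rangle\le0\}\le3\epsilon/4+\tau\le\epsilon$. ∎
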